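# The Memory Cost of Local Privacy in Online Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming optimizer would ideally be locally private, use almost no memory, and converge at the rate $n^{-1/2}$. We show that for global optimization any two of these goals can be met, while all three in general cannot. Consider losses in the Matérn-$\nu$ space on $[0,1]^p$ and protocols with $n^{o(1)}$ rounds of interaction. The three goals are then compatible if and only if $p\le 2\nu$. For finding the mode of a distribution we determine the whole trade-off. With $M$ bits of server memory, the minimax regret is $(n\varepsilon^2)^{-1/2}+(n\varepsilon^2M)^{-1/3}$ up to $n^{o(1)}$ factors. Hence the $\sqrt n$ memory of standard locally private heavy-hitter protocols is necessary even to find one item from i.i.d. data. The lower bounds extend to fully sequential protocols when the population may drift by far less than the target accuracy. The main tool is a time–space lower bound for programs that make chosen noisy linear measurements.

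## 1 Introduction

Bayesian optimization (BO) searches for a global optimum through a kernel surrogate, whose size grows with the data. The paper *Online Differential Privacy Bayesian Optimization with Sliced Wasserstein Compression*, cited here as LDP-BO, studies streams in which each user holds a loss in a reproducing kernel Hilbert space (RKHS). It compresses the surrogate to bounded size and asks whether local differential privacy (LDP) can then be had at no cost in statistical efficiency. Its guarantees concern strongly convex objectives, local convergence and stationary points. They leave open what any bounded-memory method can achieve for global optimization.

The same question arises for the simplest kernel, where the task is to find the most frequent item. The optimal error under LDP is of order $1/(\varepsilon\sqrt n)$ up to logarithms (Bassily & Smith, 2015), and Bassily et al. (2017) attain it with $\tilde O(\sqrt n)$ server memory. That much memory is plainly needed to store all heavy items. To our knowledge, no polynomial lower bound was known for returning a single item from i.i.d. data.

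Memory lower bounds caused by privacy are known in the central model, under cryptographic assumptions (Dinur et al., 2023) and unconditionally for user-level privacy (Epasto et al., 2026). Bounds for detecting planted structure (Shamir, 2014; Braverman et al., 2016; Garg et al., 2026a) treat samples from a fixed law. They do not cover LDP, where the designer chooses what each user measures and can repeat a measurement at will. For chosen noiseless queries, polynomial time–space trade-offs for explicit decision problems are a long-standing open problem, even when the queries are fixed in advance (see Garg et al., 2026b). Our argument relies on the noise that privacy forces.

*How much must a server remember in order to optimize privately at the rate available with unlimited memory?*

Table 1: Results on the memory of private algorithms.

| Reference | Model | Task | Result |
|---|---|---|---|
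| Bassily et al. (2017) | Local | Heavy hitters | Upper bound $\tilde O(\sqrt n)$ |
| Dinur et al. (2023) | Central | Constructed task | Conditional lower bound |
| Epasto et al. (2026) | Central, user-level | Continual release | Lower bound |
| This paper | Local, $n^{o(1)}$ rounds | Mode; Matérn BO | Tight trade-off; sharp threshold |

Our contributions are as follows.

- **A sharp threshold for BO.** Privacy, subpolynomial memory and the rate $n^{-1/2+o(1)}$ are compatible exactly when $p\le2\nu$. Dropping either privacy or the memory limit restores that rate in every dimension.
- **A tight trade-off for the mode.** With polylogarithmic memory, privacy changes the rate from $n^{-1/2}$ to $n^{-1/3}$.
- **A lower bound for every form of compression.** The server may keep any function of the past, and users may perform any computation on their losses.

For exactly i.i.d. users, the lower bounds lose a polynomial factor in the number of rounds. For unlimited interaction we prove them only under slight drift.

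## 2 Problem Formulation

Users $t=1,\dots,n$ hold i.i.d. data $z_t\sim P$. The objective is $f(\theta)=E\,\mathcal L(\theta,z)$, and the regret of $\hat\theta$ is $f(\hat\theta)-\min_\Theta f$. We consider two problems.

- **Matérn problem.** Here $\Theta=[0,1]^p$, and every loss $\mathcal L(\cdot,z)$ lies in the unit ball of the Matérn-$\nu$ RKHS $\mathcal H$, as in Assumption 4.2 of LDP-BO. We identify $z$ with its loss, so $P$ is any law on that ball.
- **Mode problem.** Here $\Theta=\{1,\dots,d\}$ with $n\le d\le n^{O(1)}$, and $\mathcal L(\theta,z)=-\mathbf 1\{\theta=z\}$.

**Definition 2.1.** In an $(\varepsilon,M,R)$-protocol, the server has a state of $M$ bits and the users are divided in advance into $R$ consecutive rounds. The server broadcasts its state at the start of each round. User $t$ sends one report through a channel $Q$ that may depend on $t$ and on this broadcast. The channel satisfies $Q(A\mid z)\le e^\varepsilon Q(A\mid z')$ for all $A,z,z'$. The next state is any function of $t$, the current state and the report, and $\hat\theta$ is a function of the last state. Everything may depend on a free public random seed.

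Thus $R=1$ is the non-interactive model and $R=n$ is the fully sequential one. Let $\mathcal R(n,\varepsilon,M,R)$ be the minimax expected regret. We write $\varepsilon=\infty$ for no privacy, and otherwise assume $\varepsilon\le1$ and $n\varepsilon^2\ge1$.

Throughout, $n$ is large and $\tilde O$ hides powers of $\log n$. Constants may depend on $p$, $\nu$ and the exponent bounding $d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $\mathrm{TV}\le H\le\sqrt2$.

## 3 Methodology

### 3.1 Private tree search

Arrange the items as the leaves of a binary tree of depth $h=\lceil\log_2d\rceil$. A user assigned to depth $j$ has independent public random signs $g_t(u)$ on the nodes of that depth. She sends a sign $b_t$ with mean $\tanh(\varepsilon/2)\,g_t(u_t)$, where $u_t$ is the ancestor of her item. This report is $\varepsilon$-LDP.

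For every node $u$ at that depth, $b_tg_t(u)/\tanh(\varepsilon/2)$ is an unbiased estimate of the mass of $u$. The server can therefore choose which nodes to estimate without telling the users. Algorithm 1 is a batched depth-first version of the prefix search of Bassily et al. (2017).

---

**Algorithm 1** Private tree search with accuracy $\alpha$ and batch size $k$.

1. Start with a list containing the root.
2. Remove the $k$ deepest nodes from the list, or all of them if fewer remain.
3. Estimate their masses from a fresh block with $C(\varepsilon\alpha)^{-2}\log n$ users per depth.
4. Insert the children of every internal node whose estimate is at least $2\alpha$.
5. Repeat steps 2–4 until the list is empty. Output the examined leaf with the largest estimate, or any item if no leaf was examined.

---

**Theorem 3.1.** *For the mode problem and $M\ge C\log^2n$,*
$$\mathcal R(n,\varepsilon,M,1)=\tilde O\big((n\varepsilon^2)^{-1/2}+(n\varepsilon^2M)^{-1/3}\big).$$

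### 3.2 Streaming the surrogate

For the Matérn problem we expand $f$ in local polynomials on dyadic cubes and visit the cubes depth first. The server holds only the coefficients above the current cube and the best point seen so far.

**Theorem 3.2.** *There is $M_0=\tilde O(1)$ such that:*

*(i) for both problems, $\mathcal R(n,\infty,M_0,1)=\tilde O(n^{-1/2})$;*

*(ii) for the Matérn problem, $\mathcal R(n,\varepsilon,n,1)=\tilde O((n\varepsilon^2)^{-1/2})$;*

*(iii) for the Matérn problem with $p\le2\nu$, $\mathcal R(n,\varepsilon,M_0,1)=\tilde O((n\varepsilon^2)^{-1/2})$.*

## 4 Theoretical Properties

Put $\gamma=1/3$ for the mode problem and $\gamma=(p+\nu)/(3p)$ for the Matérn problem.

**Theorem 4.1 (main theorem).** *For both problems and all $M,R\ge1$,*
$$\mathcal R(n,\varepsilon,M,R)\ \ge\ c\,(n\varepsilon^2)^{-1/2}+e^{-C\sqrt{\log n\log\log n}}\,\big(n\varepsilon^2MR^5\big)^{-\gamma}.$$
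*The same bound holds under $(\varepsilon,\delta)$-LDP with $\delta=o(1/n)$.*

For the Matérn problem, $\gamma<1/2$ exactly when $p>2\nu$. Together with Section 3, this gives the following.

**Corollary 4.2.** *Let $R=n^{o(1)}$.*

*(i) For the mode problem and $M\ge C\log^2 n$,*
$$\mathcal R(n,\varepsilon,M,R)=n^{\pm o(1)}\big((n\varepsilon^2)^{-1/2}+(n\varepsilon^2M)^{-1/3}\big).$$

*(ii) For the Matérn problem and fixed $\varepsilon$, regret $n^{-1/2+o(1)}$ is attainable with $n^{o(1)}$ bits if and only if $p\le2\nu$. For $p>2\nu$ it requires*
$$M\ge n^{\frac{p-2\nu}{2(p+\nu)}-o(1)}.$$

For the common choice $\nu=5/2$, the threshold lies between dimensions five and six. In dimension twenty, polylogarithmic memory forces regret at least $n^{-3/8-o(1)}$, and the optimal rate needs $n^{1/3-o(1)}$ bits.

The next result removes the restriction on rounds, and so covers the fully sequential architecture of LDP-BO. It allows a drift that is negligible next to the regret.

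**Theorem 4.3.** *Fix $c_0>0$ and let $M\le\varepsilon\sqrt n$. There is $\alpha=n^{-o(1)}(n\varepsilon^2M)^{-\gamma}$ with the following property. For every $(\varepsilon,M,n)$-protocol there are laws $P,P_1,\dots,P_n$, with objectives $f,f_1,\dots,f_n$, such that*
$$|dP_t/dP-1|\le(\log n)^{-c_0},\qquad \|f_t-f\|_\infty\le\alpha(\log n)^{-c_0},$$
*and the expected regret on $f$ is at least $\alpha$ when the $z_t\sim P_t$ are independent.*

Theorem 4.1 rests on a result that does not mention privacy. A *measurement program* has an $M$-bit state and runs for $T$ steps, divided into $R$ rounds. At step $t$ it sees
$$Z_t=\langle v_t,Y\rangle+\xi_t,\qquad \|v_t\|_\infty\le\kappa,$$
where $Y\in\mathbb R^N$ is unknown and the $\xi_t$ are independent standard normal variables. It then updates its state, possibly at random. The vector $v_t$ and the update rule may depend on $t$ and on the state at the start of the round.

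**Theorem 4.4.** *Let $N\ge4$, $T\ge2$, $\tau\ge1$ and $8\tau^2\kappa^2\log N\le1$. Put $W=T\kappa^2$. Let $\mu_0$ and $\mu_i$ be the laws of the final state when $Y\sim\mathcal N(0,\mathrm{Id})$ and $Y\sim\mathcal N(\tau e_i,\mathrm{Id})$, respectively. Then*
$$\frac1N\sum_{i=1}^N\mathrm{TV}(\mu_i,\mu_0)\le\frac1{10}+e^{C\sqrt{\log T}}\,\tau^2\sqrt{\frac{R^5M(1+W)\log N}{N}}.$$

A spike in a Gaussian background is a standard hard instance for linear sketches (Andoni et al., 2013). The background is essential here: if it were known, $O(\log N)$ running sums would locate the spike.

The proof splits the spike into two parts. Few directions are measured precisely, and the background absorbs the part of the spike along them. In the remaining directions, an $M$-bit state has little Fisher information. We choose this split afresh for every interval in a tree of time intervals, and a differential inequality bounds the cost of changing from one split to the next.

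## A Supporting Lemmas

The first lemma is standard. It underlies the Fisher information bounds of Barnes et al. (2020).

**Lemma A.1.** *Suppose $Ee^{\langle b,\zeta-E\zeta\rangle}\le e^{\sigma^2|b|^2/2}$ for all $b$. Then every event $A$ of positive probability satisfies*
$$|E[\zeta\mid A]-E\zeta|^2\le2\sigma^2\log(1/P(A)).$$
*In particular, let $q(z)$ be the probability that a randomized procedure accepts $z+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Unless $q\equiv0$, it is smooth and positive, and $|\nabla\log q|^2\le2\sigma^{-2}\log(1/q)$.*

*Proof.* Jensen's inequality gives $\langle b,E[\zeta\mid A]-E\zeta\rangle\le\sigma^2|b|^2/2+\log(1/P(A))$. Optimize over $b$. For the second claim, use $\nabla\log q=\sigma^{-2}E[\zeta\mid\text{accept}]$. □

**Lemma A.2** (after Jayram, 2009). *Consider two finite Markov chains with the same initial state and transition kernels $P_j$ and $Q_j$. The squared Hellinger distance between their trajectories is at most*
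$$4\sum_jE_P\,H^2\big(P_j(\cdot\mid X_{j-1}),Q_j(\cdot\mid X_{j-1})\big).$$

*Proof.* Pad the number of steps to a power of two. Let $\psi_A$ be the square root of the law that uses $Q_j$ for $j\in A$ and $P_j$ otherwise. The $j$-th summand equals $|\psi_{\{j\}}-\psi_\emptyset|^2$. For disjoint $A,A'$ we have $\psi_A\psi_{A'}=\psi_{A\cup A'}\psi_\emptyset$ pointwise, so $|\psi_{A\cup A'}-\psi_\emptyset|=|\psi_A-\psi_{A'}|$.

For a partition of the steps into $k$ sets,
$$\sum_{a<b}|\psi_{A_a}-\psi_{A_b}|^2\le k\sum_a|\psi_{A_a}-\psi_\emptyset|^2.$$
A random perfect matching contains each pair with probability $1/(k-1)$. Merging along a suitable matching therefore multiplies $\sum_a|\psi_{A_a}-\psi_\emptyset|^2$ by at most $k/(k-1)$. Repeat until one set remains, and use $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. □

**Lemma A.3.** *Let $J\succeq0$ have diagonal entries at most $\beta\lambda$, and let $D=(\mathrm{Id}+J/\lambda)^{-1}$. Then*
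$$|e_i-De_i|^2\le\beta/4,\qquad DJD\preceq(\lambda/4)\,\mathrm{Id},\qquad DJD\preceq J.$$

*Proof.* Apply $x^2/(1+x)^2\le x/4$ and $x/(1+x)^2\le\min(1/4,x)$ to the eigenvalues of $J/\lambda$. □

**Lemma A.4.** *Let $n^{-1}\le a\le1$, and let $j_*$ be minimal with $2^{-j_*\nu}\le a$. There is a linear map $x$ from $\mathcal H$ to a Euclidean space of dimension $n^{O(1)}$, with $|x(f)|\le\|f\|_{\mathcal H}$, whose coordinates have levels $0\le j\le j_*$. It has the following properties.*

*(i) Level $j$ has $O(2^{jp})$ coordinates.*

*(ii) Let $\|f\|_{\mathcal H}\le1$. Suppose that estimates of the coordinates of $x(f)$ arrive in order, with error at most $a2^{j\nu}$ at level $j$. Then $\tilde O(1)$ bits suffice to find a point of regret $\tilde O(a)$.*

*Proof.* The space $\mathcal H$ is norm-equivalent to the Sobolev space of order $s=\nu+p/2$ (see Kanagawa et al., 2018). For a dyadic cube $Q$ of side $2^{-j}$, let $\pi_Qf$ be the $L^2(Q)$ projection onto polynomials of degree at most $\lceil s\rceil-1$. The Bramble–Hilbert lemma (Dupont & Scott, 1980), Sobolev embedding and scaling give
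$$\|f-\pi_Qf\|_{L^\infty(Q)}\le C2^{-j\nu}|f|_{H^s(Q)}.$$
The squared seminorms over one level sum to at most $C\|f\|_{\mathcal H}^2$.

Let $Q'$ be the parent of $Q$, with $\pi_{Q'}=0$ at the root. Take the coefficients of $\pi_Qf-\pi_{Q'}f$ in the monomials rescaled to $Q$, and multiply them by $2^{j\nu}/(C\sqrt{j_*+1})$. Listing the cubes in depth-first order defines $x(f)$.

Sum the estimated polynomials along the path to a cube of level $j_*$. The result approximates $f$ on that cube to within $C(j_*+1)^{3/2}a$. The server keeps the current path and the best point so far, rounded to $O(\log n)$ bits per number. □

## B Limitations

Two questions remain open. First, for exactly i.i.d. users we do not know whether unlimited interaction can evade Theorem 4.1. Second, for the Matérn problem with $p>2\nu$ the threshold is sharp, but we have no algorithm matching the exponent $\gamma$. Theorem 4.4 makes essential use of the noise and gives no bound for noiseless branching programs.

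## C Technical Proofs

### C.1 Proof of Theorem 3.1

By Hoeffding's inequality, all estimates are within $\alpha$ with probability at least $1-1/n$. On this event every expanded node has mass at least $\alpha$, so at most $1+2h/\alpha$ nodes are examined.

Every batch with fewer than $k$ nodes increases the minimum depth in the list. Hence $O(h+h/(\alpha k))$ blocks suffice, which is $\tilde O(\varepsilon^{-2}(\alpha^{-2}+\alpha^{-3}/k))$ users. Nodes are inserted at a depth only after that depth has been emptied. Each depth therefore holds at most $2k$ nodes, and the memory is $O(k\log^2n)$.

If the mode has mass at least $3\alpha$, it is examined and the regret is at most $2\alpha$. Otherwise every output has regret at most $3\alpha$. Take $k\asymp M/\log^2n$ and solve for $\alpha$. □

### C.2 Proof of Theorem 3.2

Give user $t$ the vector $x_t=x(\mathcal L(\cdot,z_t))$, or $x_t=e_{z_t}$ for the mode problem. Then $|x_t|\le1$. By Lemma A.4, it suffices to estimate the coordinates of $Ex_t$ in order. In each part, all the concentration bounds hold together with probability at least $1-1/n$.

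(i) For dyadic $b\in[a,1]$, let $x^b$ retain the entries of $x$ with modulus in $(b/2,b]$. There are at most $4/b^2$ such entries. For a dyadic interval $A$ of indices, let $w(A)$ be the probability that $x^b$ is nonzero somewhere in $A$.

Traverse these intervals depth first. Using $C(b/a)\log n$ fresh users per interval, compute $\hat w$ with $|\hat w-w|\le(w+a/b)/8$. Enter the interval if $\hat w\ge a/(2b)$. Every interval with $w\ge a/b$ is then entered. Every entered interval has $w\ge a/(3b)$ and $\hat w\asymp w$. At most $12/(ab)$ intervals are entered per level, so the traversal uses $\tilde O(a^{-2})$ users.

At an entered singleton, a further $Cb^2\hat wa^{-2}\log n$ users estimate that coordinate of $Ex^b$ to within $a$, by Bernstein's inequality. These costs sum to $\tilde O(a^{-2})$. Every other coordinate of $Ex^b$ has modulus at most $a$.

Run the $O(\log n)$ traversals in turn, pausing each at its next output, and merge the outputs by index. Entries in no class have modulus below $a$. This streams $Ex$ to accuracy $O(a\log n)$ with $\tilde O(1)$ bits. Take $a=\tilde O(n^{-1/2})$.

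(ii) Let $g_t\sim\mathcal N(0,\mathrm{Id})$ be public. User $t$ sends a sign $b_t$ with mean $\tanh(\varepsilon/2)|x_t|\,\mathrm{sign}\langle g_t,x_t\rangle$. Then $E[b_tg_t]=\sqrt{2/\pi}\tanh(\varepsilon/2)Ex_t$, and the coordinates of $b_tg_t$ are sub-Gaussian. Storing the $n$ signs gives every coordinate to within $\tilde O(1/(\varepsilon\sqrt n))$.

(iii) Give each level-$j$ coordinate its own block of $\lceil C(\varepsilon a2^{j\nu})^{-2}\log n\rceil$ users. Each sends a sign whose mean is $\tanh(\varepsilon/2)$ times that coordinate. The total number of users is $O((\varepsilon a)^{-2}\log n)\sum_{j\le j_*}2^{j(p-2\nu)}$, which is $\tilde O((\varepsilon a)^{-2})$. □

### C.3 Proof of Theorem 4.4

Set
$$k=\lceil e^{\sqrt{\log T}}\rceil,\quad L=\lceil\log_kT\rceil,\quad\sigma^2=\frac1{L+1},\quad\beta=\frac1{100R^2\tau^2\log N},\quad\Lambda=\frac{\kappa^2k^L}{\beta}.$$
Then $W\le\beta\Lambda\le kW$. Let $\Pi_r$ list the states at the ends of the first $r$ rounds. Let $J_r=\sum v_tv_t^\top$, summed over those rounds, and let $D_r=(\mathrm{Id}+J_r/\Lambda)^{-1}$. Both are functions of $\Pi_{r-1}$, and Lemma A.3 applies to them. Expectations refer to $Y\sim\mathcal N(0,\mathrm{Id})$ unless stated otherwise.

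**Step 1: a tree inside one round.** Fix $r$ and an event $\mathcal E=\{\Pi_{r-1}=\pi\}$ of probability $e^{-m}>0$. Let $V$ be the matrix whose rows are the measurement vectors of round $r$ under $\pi$. In Steps 1–3 we run this version of the round whether or not $\mathcal E$ occurs. Its observations are then unconditionally Gaussian.

Pad the round to $k^L$ steps with idle steps having $v_t=0$. Divide it into a $k$-ary tree of intervals, with the root at level $0$ and single steps at level $L$. Write the noise as $\xi^1+\dots+\xi^{L+1}$, with independent $\mathcal N(0,\sigma^2\mathrm{Id})$ terms.

For an interval $I$ at level $\ell$, a subscript $I$ restricts to the steps in $I$. Let $S_I$ be the state on entering $I$, and put
$$U_I=V_IY+\xi_I^1+\dots+\xi_I^\ell.$$
Let $q_I(\cdot\mid s,z)$ be the law of the state on leaving $I$, when the program enters in state $s$ and observes $z+\xi_I^{\ell+1}+\dots+\xi_I^{L+1}$. For an $N\times N$ matrix $A$, define
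$$\Phi_I(A)=\frac1N\sum_iE\Big[H^2\big(q_I(\cdot\mid S_I,U_I+\tau V_IAe_i),\ q_I(\cdot\mid S_I,U_I)\big)\,\Big|\,\mathcal E\Big].$$

By convexity, conditioning on $\xi_I^{\ell+1}$ can only increase the expected squared Hellinger distance. After this conditioning, the states between the children of $I$ form a Markov chain whose kernels are the $q_{I'}$. The unshifted chain has the law of the actual run. Lemma A.2 therefore gives
$$\Phi_I(A)\le4\sum_{I'\text{ child of }I}\Phi_{I'}(A).\tag{1}$$

**Step 2: changing the shift.** Let $I$ have level $\ell\ge1$, and let $\Sigma=V_IV_I^\top+\ell\sigma^2\mathrm{Id}$ be the covariance of $U_I$. Suppose that a matrix $B$ and the vectors $h_i=\tau V_IBe_i$ satisfy
$$h_i^\top\Sigma^{-1}h_i\le\frac1{4\log N}\ \text{ for all }i,\qquad\|\tau V_IB\|^2\le\lambda.\tag{2}$$
We claim that for every $A$,
$$\Phi_I(A+B)\le6\,\Phi_I(A)+\frac{C\lambda(M+m)}{\sigma^2N}.\tag{3}$$

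Drop the subscript $I$. Given $\mathcal E$, the pair $(S,U)$ has density
$$\rho(s,z)=e^m\varphi_\Sigma(z)\,a(s,z),\qquad a(s,z)=P(\mathcal E,\,S=s\mid U=z),$$
where $\varphi_\Sigma$ is the Gaussian density. We bound three scores.

*The entering state.* The event $\mathcal E\cap\{S=s\}$ is independent of $U$ given $X=VY$. Differentiating the posterior density of $X$ gives
$$\nabla_z\log a=\frac{E[X\mid U=z,\mathcal E,S=s]-E[X\mid U=z]}{\ell\sigma^2}.$$
Given $U=z$, the vector $X$ is Gaussian with covariance at most $\ell\sigma^2\mathrm{Id}$. Lemma A.1 yields $|\nabla\log a|^2\le2\sigma^{-2}\log(1/a)$. Since $E_\rho[1/a]\le2^Me^m$, Jensen's inequality gives
$$\sum_iE_\rho(\partial_{h_i}\log a)^2\le2\lambda\sigma^{-2}(M+m).$$

*The Gaussian factor.* Put $g_i=h_i^\top\Sigma^{-1}U$, and let $\Delta$ be the distance from $(g_i)_i$ to $[-1,1]^N$. By (2), $P(\Delta>0)\le2/N\le1/2$, and $\Delta$ is a $(\sqrt\lambda/\sigma)$-Lipschitz function of $\Sigma^{-1/2}U$. Gaussian concentration about the median gives $P(\Delta>t)\le e^{-\sigma^2t^2/(2\lambda)}$. Hence $Ee^{\sigma^2\Delta^2/(4\lambda)}\le2$, and by Jensen's inequality $E[\Delta^2\mid\mathcal E]\le4\lambda\sigma^{-2}(m+1)$.

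Clipping each $g_i$ to $[-1,1]$, we can therefore write
$$\partial_{h_i}\log\rho=\chi_i+\omega_i,\qquad|\chi_i|\le1,\qquad\sum_iE_\rho\,\omega_i^2\le12\lambda\sigma^{-2}(M+m).\tag{4}$$

*The leaving state.* Let $F_i=E_\rho\sum_{s'}q(s'\mid S,U)\,(\partial_{h_i}\log q(s'\mid S,U))^2$. A state has entropy at most $M$, so Lemma A.1 gives
$$\sum_iF_i\le2\lambda\sigma^{-2}M.\tag{5}$$

Now fix $i$, and write $h=h_i$ and $u=\tau VAe_i$. For $t\in[0,1]$, define
$$G_t(s,s',z)=\sqrt{\rho(s,z-th)}\,\Big(\sqrt{q(s'\mid s,z+u)}-\sqrt{q(s'\mid s,z-th)}\Big).$$
Let $\|\cdot\|_2$ be the $L^2$ norm for counting measure in $s,s'$ and Lebesgue measure in $z$. Translating $z$ shows that
$$\|G_t\|_2^2=E_\rho H^2\big(q(\cdot\mid S,U+u+th),\,q(\cdot\mid S,U)\big).$$
The point $z+u$ does not move with $t$. Therefore
$$\partial_tG_t=-\tfrac12(\chi_i+\omega_i)\,G_t+\tfrac12\sqrt{\rho q}\;\partial_h\log q,$$
where $\chi_i,\omega_i,\rho,q$ are all evaluated at $z-th$. Since $\sum_{s'}G_t^2\le2\rho(s,z-th)$, we obtain
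$$\|\partial_tG_t\|_2\le\tfrac12\big(\|G_t\|_2+b_i\big),\qquad b_i=\sqrt{2E_\rho\omega_i^2}+\sqrt{F_i}.$$
The inequalities of Minkowski and Grönwall give $\|G_1\|_2\le\sqrt e\,(\|G_0\|_2+b_i)$. Square this, average over $i$, and use (4) and (5). This proves (3).

**Step 3: descending the tree.** Let $\lambda_\ell=\Lambda k^{-\ell}$. At the root put $D_I=D_r$. At level $\ell\ge1$ put
$$D_I=(\mathrm{Id}+V_I^\top V_I/\lambda_\ell)^{-1}.$$
The diagonal entries of $V_I^\top V_I$ are at most $\kappa^2k^{L-\ell}=\beta\lambda_\ell$, and at the root $V^\top V\preceq J_r$. By Lemma A.3, every node satisfies
$$|e_i-D_Ie_i|\le\sqrt\beta/2,\qquad\|V_ID_I\|\le\sqrt{\lambda_\ell}/2.$$

Let $I'$ be a level-$\ell$ child of $I$, and take $B=D_I-D_{I'}$. Since $V_{I'}^\top\Sigma^{-1}V_{I'}\preceq\mathrm{Id}$,
$$h_i^\top\Sigma^{-1}h_i\le\tau^2|Be_i|^2\le\tau^2\beta.$$
Also $\|V_{I'}B\|\le\|V_ID_I\|+\|V_{I'}D_{I'}\|\le\sqrt{\lambda_{\ell-1}}$. So (2) holds at $I'$ with $\lambda=\tau^2\lambda_{\ell-1}$.

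Let $\Psi_\ell$ be the sum of $\Phi_I(D_I)$ over the $k^\ell$ nodes of level $\ell$. Then (1) and (3) give
$$\Psi_{\ell-1}\le24\,\Psi_\ell+\frac{Ck\tau^2\Lambda(M+m)}{\sigma^2N}.$$

At a leaf take $A=0$ and $B=D_I$. Here $\Sigma\ge1/2$, and $h_i^2\le\tau^2\kappa^2$ by Lemma A.3. The hypothesis on $\kappa$ gives (2) with $\lambda=\tau^2\lambda_L$. Since $\Phi_I(0)=0$, we get $\Psi_L\le C\tau^2\Lambda(M+m)/(\sigma^2N)$. Consequently
$$\Psi_0\le e^{C\sqrt{\log T}}\,\tau^2\Lambda(M+m)/N.\tag{6}$$
The average of $m$ over $\pi$ is the entropy of $\Pi_{r-1}$. So $M+m$ averages to at most $RM$.

**Step 4: joining the rounds.** Let $\delta_{r,i}$ be the total variation distance between the following two laws:

- the law of $(\Pi_r,\,Y-\tau D_re_i)$ when $Y\sim\mathcal N(\tau e_i,\mathrm{Id})$;
- the law of $(\Pi_r,\,Y)$ when $Y\sim\mathcal N(0,\mathrm{Id})$.

Since $D_0=\mathrm{Id}$, we have $\delta_{0,i}=0$. Also $\mathrm{TV}(\mu_i,\mu_0)\le\delta_{R,i}$.

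Put $B=D_{r-1}-D_r$ and $u_i=\tau Be_i$. The first law passes from $r-1$ to $r$ through a Markov kernel. Given $(\pi,y)$, this kernel sets $y'=y+u_i$ and runs round $r$ on the vector $y'+\tau D_re_i$. Apply the same kernel to the second law. Data processing and the triangle inequality give
$$\delta_{r,i}\le\delta_{r-1,i}+\mathrm{TV}\big((\Pi_{r-1},Y+u_i),(\Pi_{r-1},Y)\big)+\delta'_{r,i}.$$
Here $\delta'_{r,i}$ is the expected total variation between the outputs of round $r$ on $Y+\tau D_re_i$ and on $Y$. By (6) and Cauchy–Schwarz,
$$\frac1N\sum_i\delta'_{r,i}\le e^{C\sqrt{\log T}}\,\tau\sqrt{\Lambda RM/N}.$$

For the middle term, let $l_\pi(y)=P(\Pi_{r-1}=\pi\mid Y=y)$. Any smooth density satisfies $\int|\rho(y-u)-\rho(y)|\,dy\le\int|\partial_u\rho|$. Applying this for each $\pi$ bounds the middle term by
$$E|\langle u_i,Y\rangle|+E|\langle u_i,\nabla\log l_{\Pi_{r-1}}(Y)\rangle|.$$

Fix $\pi$. The matrix $B$ is symmetric, with $\|B\|\le1$ and $\|B\|_F^2\le N\beta$. Gaussian concentration and Lemma A.1 give $E[\,|BY|\mid\Pi_{r-1}=\pi]\le\sqrt{N\beta}+\sqrt{2m}$. The first expectation therefore averages over $i$ to at most $\tau\sqrt\beta+\tau\sqrt{2RM/N}$.

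For fixed $\pi$, the earlier measurement vectors form a fixed matrix $V_-$ with $V_-^\top V_-=J_{r-1}\preceq J_r$. Thus $l_\pi(y)$ is the probability that a fixed procedure accepts $V_-y+\xi$. By Lemma A.1, $\nabla\log l_\pi=V_-^\top w$ for some $w$ with $|w|^2\le2\log(1/l_\pi)$. By Lemma A.3, $\|V_-B\|\le\sqrt\Lambda$. The second expectation therefore averages to at most $\tau\sqrt{2\Lambda RM/N}$.

Summing over the rounds,
$$\frac1N\sum_i\delta_{R,i}\le R\tau\sqrt\beta+e^{C\sqrt{\log T}}R\tau\sqrt{(1+\Lambda)RM/N}.$$
Finally, $R\tau\sqrt\beta\le1/10$ and $\Lambda\le100kWR^2\tau^2\log N$. □

### C.4 Proof of Theorem 4.1

**The hard family.** For each $N$ there are $\psi_1,\dots,\psi_N\ge0$ in the unit ball of $\mathcal H$, with disjoint supports and common maximum $b\asymp N^{-\nu/p}$. They are rescaled smooth bumps, as in Bull (2011). Let symbol $j\ge1$ stand for the loss $-\psi_j$, and symbol $0$ for the zero loss.

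For the mode problem put $b=1$. Let symbol $j\ge1$ stand for item $j$, and symbol $0$ for a uniform draw from $2N$ further items.

The first term of the theorem is the usual two-point bound. Give symbols $1$ and $2$ the masses $\frac12\pm c/(\varepsilon\sqrt n)$, in either order. For any sequential $\varepsilon$-LDP protocol, the two transcripts have Kullback–Leibler divergence at most $4(e^\varepsilon-1)^2n\,\mathrm{TV}^2$ (Duchi et al., 2018). For small $c$, this forces regret $\Omega(1/(\varepsilon\sqrt n))$.

Since $\gamma\ge1/3$, the first term dominates the second when $MR^5>\varepsilon\sqrt n$. So assume $MR^5\le\varepsilon\sqrt n$. For a large constant $C_1$, set
$$\Gamma=e^{C_1\sqrt{\log n\log\log n}},\qquad N=\lceil\Gamma(n\varepsilon^2MR^5)^{1/3}\rceil,\qquad\tau=8\sqrt{\log N}.$$
Then $\Gamma MR^5\le N\le n/3$. Draw $i$ uniformly, draw $Y\sim\mathcal N(\tau e_i,\mathrm{Id})$, and put
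$$P(j)=\frac{1+Y_j/\tau}{3N}\quad(j\ge1),\qquad P(0)=1-\sum_{j\ge1}P(j).\tag{7}$$

Call $Y$ *good* if $\|Y-\tau e_i\|_\infty\le\tau/4$. This has probability at least $1-2/N$. For good $Y$, formula (7) defines a probability law with
$$P(i)\ge\frac7{12N},\qquad P(j)\le\frac5{12N}\quad(j\ne0,i),\qquad P(0)\le\frac34.$$
An output that misses item $i$, or the support of $\psi_i$, then has regret at least $b/(6N)$.

**Simulation by a measurement program.** We use rejection sampling, in the spirit of Bassily & Smith (2015). For a user's channel $Q$, write
$$\frac{dQ(\cdot\mid j)}{dQ(\cdot\mid0)}(o)=1+w_o(j),\qquad|w_o(j)|\le2\varepsilon.$$
Draw $o\sim Q(\cdot\mid0)$ and accept it with probability
$$p_o=\tfrac14\Big(1+\sum_{j\ge1}P(j)w_o(j)\Big).$$
For good $Y$ we have $p_o\in[1/(4e),e/4]$. Each attempt succeeds with probability $1/4$, and an accepted $o$ has exactly the law of the user's report.

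Let $\eta=c/\sqrt{\log n}$ and $v=w_o/(12N\tau\eta)$. Then $p_o=c_o+\eta\langle v,Y\rangle$ for a known number $c_o$. The program observes $Z=\langle v,Y\rangle+\xi$ and accepts with probability $c_o+\eta Z$, clipped to $[0,1]$. For good $Y$ and small $c$, clipping changes the acceptance probability by at most $E(\eta|\xi|-0.09)_+\le n^{-3}$.

Allow $\lceil8\log n\rceil$ attempts per user, and pass the first accepted report to the server. One extra bit records whether this has happened. For good $Y$, the total simulation error is $o(1)$.

Condition on the seed and on the proposals $o$, drawn in advance for every attempt and every possible broadcast. The result is an $R$-round measurement program with $M+1$ bits and
$$T=O(n\log n),\qquad\kappa=\frac{\varepsilon}{6N\tau\eta},\qquad W\le\frac{Cn\varepsilon^2\log^2n}{N^2}.$$

**Conclusion.** The hypotheses of Theorem 4.4 hold, and $R^5M(1+W)/N\le C(\log n)^2/\Gamma$. So the average total variation is at most $1/5$. The program's output therefore identifies $i$ with probability at most $1/N+1/5$.

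Hence there are $i$ and a good $Y$ for which the protocol misses with probability at least $1/2$. Its expected regret is at least $b/(12N)\asymp N^{-3\gamma}$, as required.

Under $(\varepsilon,\delta)$-LDP, replace each $Q(\cdot\mid j)$ by a law whose density with respect to $Q(\cdot\mid0)$ lies in $[e^{-\varepsilon},e^\varepsilon]$. To do so, discard the singular part, clip the density, and restore its mass within this band. The new channels are $2\varepsilon$-LDP and obey the density bounds used above. The transcript changes by $O(n\delta)=o(1)$ in total variation. □

### C.5 Proof of Theorem 4.3

Use the construction and simulation of Section C.4 with $N=\lceil\Gamma(n\varepsilon^2M)^{1/3}\rceil$, $\alpha=b/(12N)$ and $\tau=(\log n)^{c_0+1}$. Let $w=e^{-\sqrt{\log n\log\log n}}$. Divide the users into at most $1+2W/w$ consecutive blocks, each using at most $w/\kappa^2$ measurements.

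Let $P$ be given by (7) with $Y=\tau e_i$. In each block, let $P_t$ be given by (7) with $Y=\tau e_i+G$, for a fresh $G\sim\mathcal N(0,\mathrm{Id})$. With probability $1-o(1)$, all entries of all these vectors $G$ are $O(\sqrt{\log n})$. The drift conditions then hold.

Fix a block and its entering state. Let $S$ be the leaving state when the program runs on $Y=G$. Replacing $G$ by $G+ue_i$ multiplies the law of $S$ by
$$F_i(u)=E\big[e^{uG_i-u^2/2}\mid S\big]=E\big[e^{uX_i-u^2Q_i/2}\mid S\big],$$
where $X_i=\sum_tv_{t,i}\xi_t$ and $Q_i=\sum_tv_{t,i}^2\le w$. The first expression shifts $G$. The second shifts the noise, and is valid for adaptive $v_t$. Both are entire in $u$, so they agree on $\mathbb C$.

Put $A(u)=\sum_iE|F_i(u)-1|^2$. This is the squared norm of a holomorphic vector-valued function. We bound it on two circles.

- On $|u|=w^{-1/2}$, the exponential martingale gives $E|e^{uX_i-u^2Q_i/2}|^2\le e^{|u|^2w}=e$. Since $EF_i=1$, we get $A(u)\le2N$.
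- On $|u|=1$, truncate $e^{uG_i-u^2/2}$ to the event $|G_i|\le C\sqrt{\log N}$. Each remainder has second moment at most $1/N$. The truncated variables are independent and bounded by $e^{O(\sqrt{\log N})}$. Hoeffding's lemma and Lemma A.1, applied to real and imaginary parts, give $A(u)\le e^{O(\sqrt{\log N})}M$.

Hadamard's three-circles theorem now yields
$$A(\tau)\le e^{O(\sqrt{\log N})}M\,(2N)^{2\log\tau/\log(1/w)}\le e^{C\sqrt{\log n\log\log n}}M.$$
Here $C$ does not depend on $C_1$, because $N\le n$.

The quantity $A(\tau)$ is the sum over $i$ of the $\chi^2$ divergences between the block's transition with spike $i$ and its transition with no spike. Since $H^2\le\chi^2$, Lemma A.2 bounds the average squared Hellinger distance between the final states by
$$4(1+2W/w)\,e^{C\sqrt{\log n\log\log n}}\,M/N.$$
This is at most $1/25$ when $C_1$ is large. As in Section C.4, some $i$ and some admissible realization of the drift make the protocol miss with probability at least $1/2$. Its expected regret is then at least $\alpha$. □
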